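\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cA}{{\cal A}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Problem}[Theorem]{Problem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{\bf Persistence without Concentration:\\ the Exact Error of Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, the error of Empirical Risk Minimization (ERM) in an $\ell_1^n$ ball when the design has iid symmetric coordinates. The upper and lower bounds hold for each distribution separately, under a mild regularity condition on its tail. They cover bounded noise in arbitrarily high dimension, and heavy-tailed noise when the dimension is polynomial in the sample size $N$.

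For coordinates with tails of order $t^{-q}$, the answer differs by powers of $N$ both from the gaussian rate and from the bound in Mendelson's \emph{Learning without Concentration}. That bound is void once $n\gtrsim N^{q-1}$, while ERM is consistent exactly when $n=o(N^q)$. Moreover, the noise behaves like bounded noise when it has more than $q+2$ moments, and this threshold is sharp.
\end{abstract}

\section{Introduction}
This article asks how far the estimates of \cite{M} on Empirical Risk Minimization can be improved in their principal example, the persistence problem of Greenshtein and Ritov \cite{GR,BMN}.

Let $\zeta$ be a symmetric random variable of variance $1$, and let $X=(\zeta_1,\dots,\zeta_n)$ have independent coordinates distributed as $\zeta$. The target is $Y=\inr{t_0,X}+W$. Here $t_0$ is an unknown point of $RB_1^n=\{t:\|t\|_1\le R\}$, and $W$ is mean-zero, independent of $X$, and satisfies $\|W\|_{L_2}=\sigma\le R$. Given an independent sample $(X_i,Y_i)_{i=1}^N$, ERM returns a minimizer $\hat t$ of $\sum_i(\inr{t,X_i}-Y_i)^2$ in $RB_1^n$. Its excess risk is $\|\hat t-t_0\|_2^2$, so estimation and prediction are the same question. Set
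$$
\cE=\inf\Big\{r:\ \inf_{t_0\in RB_1^n}Pr\big(\|\hat t-t_0\|_2\le r\mbox{ for every minimizer }\hat t\,\big)\ge\tfrac12\Big\}.
$$

The main result of \cite{M} bounds the error of ERM in any convex class that satisfies a small-ball condition. The bound is the larger of two Rademacher fixed points: $\beta_N^*$, which accounts for the noise-free problem, and $\alpha_N^*$, which accounts for the noise. When $\zeta$ and $W/\sigma$ are bounded and $n\gtrsim N$, it gives \cite[Theorem 4.6]{M}
\begin{equation}\label{eq:gauss}
\cE^2\lesssim\frac{R^2}{N}\log\Big(\frac nN\Big)+\frac{R\sigma}{\sqrt N}\log^{1/2}\Big(2+\frac{n\sigma}{R\sqrt N}\Big).
\end{equation}
We call this the gaussian rate. The noise enters that theorem through the norm $\|W\|_{L_{2,1}}=\int_0^\infty Pr^{1/2}(|W|>t)\,dt$, which is finite as soon as $W$ has more than two moments. Since the method of \cite{M} was designed for heavy tails, one is led to the two-sided form of \cite[Problem 4.4]{M}.

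\begin{Problem}\label{prob}
Given the distributions of $\zeta$ and $W$, what is the order of $\cE$? In particular, do $\alpha_N^*$ and $\beta_N^*$ describe it, and is $\|W\|_{L_{2,1}}$ all that one has to know about the noise?
\end{Problem}

We answer the first question with a formula, and the formula shows that the other two have negative answers.

\subsection{What is known for heavy tails}
Gaussian-type guarantees for $\ell_1$ methods survive when $\zeta$ has about $\log n$ well-behaved moments \cite{LM17,DLR,AK}. Han and Wellner \cite{HW} give upper bounds for the Lasso with heavy-tailed design and noise. They also show, using other classes, that heavy-tailed noise can slow down least squares. Procedures other than ERM can be far less sensitive to the tails \cite{LuM,BaM}.

The closest lower bound is due to Lecu\'e and Mendelson \cite[Theorem C$'$]{LM17}. They build a variable $\zeta$, depending on $n$ and having $q$ bounded moments, for which noise-free $\ell_1$ minimization misses a $1$-sparse vector when $N\lesssim(n/\log n)^{1/q}$. The cause is a supply of columns with one very large entry, and we use their idea as well. Recent examples with dependent coordinates \cite{Zh,Fu} show that a small-ball condition does not give a gaussian-width bound on restricted eigenvalues. These lower bounds concern specially constructed distributions and involve no noise. We know of no earlier result that identifies the error of ERM in the noisy problem outside the range in which the gaussian rate holds.

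\section{Towards the correct parameters}
Let $\Gamma=(\zeta_{ij})$ be the $N\times n$ matrix with rows $X_i$ and columns $Z_j$, and put $w=(W_i)_{i=1}^N$. Moving from $t_0$ to $t_0+h$ lowers the sum of squares by
\begin{equation}\label{eq:gain}
G(h)=2\inr{w,\Gamma h}-\|\Gamma h\|_2^2=\sum_{i=1}^N\big(2W_i\inr{X_i,h}-\inr{X_i,h}^2\big).
\end{equation}
Call $h$ \emph{admissible} if $t_0+h\in RB_1^n$. ERM maximizes $G$ among admissible vectors.

The parameters $\alpha_N^*$ and $\beta_N^*$ treat the linear and the quadratic parts of $G$ separately, and both grow with the size of the largest entries of $\Gamma$. But the $i$-th term of \eqref{eq:gain} never exceeds $W_i^2$, however large $X_i$ is. (Keeping the two parts together is also the idea behind the offset complexities of \cite{LRS}.) Our two parameters take this into account. The explanations in this section are informal and are not used in the proofs.

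\subsection{Counting columns}
An error of size $r\le\sigma$ goes with a gain of order $Nr^2$, which is the energy of the noise in $k=Nr^2/\sigma^2$ observations. To earn that gain with $\|h\|_1\lesssim R$, one needs columns whose correlation with $w$ is at least of order $Nr^2/R$. A column that owes its correlation to one large entry can only fit one observation. Hence a single such column is harmless, and about $k$ of them are needed to cause the error.

\begin{Definition}
Let $S_N$ be the sum of $N$ independent copies of $\zeta$. For $r>0$ put $\theta=\min\{1,r/\sigma\}$, and set
$$
\Psi(r)=\frac{n}{N\theta^2}\,Pr\Big(|S_N|>\frac{N\theta r}{R}\Big),\qquad
\rho_N^*(\gamma)=\inf\{r>0:\Psi(r)\le\gamma\}.
$$
\end{Definition}
The values $\theta=1$ and $\theta<1$ correspond to the low-noise and high-noise regimes. If $S_N$ has gaussian tails, they produce the two terms of \eqref{eq:gauss}.

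\subsection{Charging rows}
When the noise is unbounded, a large value of $W$ may meet a large coordinate of $X$ in the same observation. For a threshold $v$, let
$$
X^{v}=\big(\zeta_j\IND_{\{|W\zeta_j|>v\}}\big)_{j=1}^n,\qquad
\Delta(v)=W^2\min\big\{1,\|X^v\|_2^2/N\big\}.
$$
The first term in the minimum is the price of discarding the observation. The second is the price of keeping it, which is the Lindeberg sum of the vector $WX$.

\begin{Definition}
Set
$$
\Lambda(r)=\frac1{r^2}\,\E\min\big\{\Delta(Nr^2/R),\,Nr^2\big\},\qquad
\lambda_N^*(\gamma)=\inf\{r>0:\Lambda(r)\le\gamma\}.
$$
\end{Definition}
Both $\Psi$ and $\Lambda$ are non-increasing, and
\begin{equation}\label{eq:Ltriv}
\Lambda(r)\le\frac{\sigma^2}{r^2}\min\Big\{1,\frac nN\Big\}.
\end{equation}

\section{The main result}
Fix $\kappa\ge2$.

\begin{Assumption}\label{ass:design}
The variable $\zeta$ is symmetric and has variance $1$, $\E|\zeta|\ge1/\kappa$, and
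$$
Pr(|\zeta|>\kappa t)\le\tfrac12Pr(|\zeta|>t)\quad\mbox{for every }t\ge1.
$$
\end{Assumption}
The bound on $\E|\zeta|$ is the small-ball condition used in \cite[Section 4]{M}. The last condition excludes long gaps in the distribution, and does not require any moment beyond the second. Bounded, gaussian, Weibull, log-normal, Student and Pareto variables of variance $1$ satisfy it.

\begin{Assumption}\label{ass:noise}
One of the following holds.
\begin{description}
\item{(B)} $|W|\le\kappa\sigma$ almost surely.
\item{(H)} $n\le N^\kappa$, $\|\zeta\|_{L_{2+1/\kappa}}\le\kappa$, and for every $M\ge1$ and $t\ge\sigma$,
$$
Pr(|W|>Mt)\le\kappa M^{-2-1/\kappa}Pr(|W|>t).
$$
\end{description}
\end{Assumption}
The tail condition in (H) holds for each of the families just listed, for a suitable $\kappa$.

\begin{Theorem}\label{thm:main}
There are constants $\gamma$, $c$ and $C$, depending only on $\kappa$, with the following property. Suppose that Assumptions \ref{ass:design} and \ref{ass:noise} hold, that $n,N\ge C$ and that $0\le\sigma\le R$. Put
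$$
r^*=\begin{cases}
\min\{R,\rho_N^*(\gamma)\}&\mbox{in case (B)},\\
\min\big\{R,\max\{\rho_N^*(\gamma),\lambda_N^*(\gamma)\}\big\}&\mbox{in case (H)}.
\end{cases}
$$
Then
$$
c\,r^*\le\cE\le C\,r^*+\frac{CR}{\sqrt N}\,\IND_{\{cN\le n\le CN\}}.
$$
\end{Theorem}
The last term is present only when $n\sim N$. That is where $\Gamma$ becomes injective and the noise-free error drops to zero.

The lower bound is proved for \emph{every} empirical minimizer, except in the low-noise regime. There the data can be interpolated, and we exhibit one bad minimizer. When $\sigma=0$ no more is possible, because $t_0$ is a minimizer too. In that case the theorem extends the Garnaev--Gluskin estimate \cite{GG} on random sections of $B_1^n$ to every distribution in Assumption \ref{ass:design}.

\section{Some examples}
The first consequence is a necessary and sufficient condition for persistence.

\begin{Corollary}\label{cor:cons}
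Let $\zeta$ satisfy Assumption \ref{ass:design}, let $W$ be bounded, and suppose that $R=\sigma=1$ and $n=n(N)\to\infty$. Then $\cE\to0$ if and only if
$$
n\,Pr(|S_N|>\eps N)=o(N)\quad\mbox{for every }\eps>0.
$$
\end{Corollary}
Indeed, $\rho_N^*\to0$ means that for each $r<1$, eventually $nPr(|S_N|>r^2N)\le\gamma r^2N$, and $r$ may be taken arbitrarily small.

A uniform law of large numbers over the columns would require $o(1)$ in place of $o(N)$. Thus ERM tolerates exactly $o(N)$ columns on which the law of large numbers fails.

\subsection{Polynomial tails}
\begin{Corollary}\label{cor:poly}
Let $p,q>2$ with $p\ne q+2$. Assume that $Pr(|\zeta|>t)\sim t^{-q}$ and $Pr(|W|>\sigma t)\sim t^{-p}$ for $t\ge1$, where $p=\infty$ stands for bounded $W/\sigma$. Put
$$
b=\frac{Rn^{1/q}}{N},\qquad m=\min\{q,p-2\}.
$$
If $N$ is large enough, $N^{q/2}\le n\le N^q$ and $0<\sigma\le R$, then
$$
\cE^2\sim\frac{R^2\log N}{N}+R\sigma\sqrt{\frac{\log N}{N}}+b^2+\sigma^2\Big(\frac b\sigma\Big)^{m/(m+1)},
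$$
with constants that depend only on the distributions of $\zeta$ and $W/\sigma$.
\end{Corollary}
The computation is in Section \ref{sec:poly}. For $R=\sigma=1$ it has three consequences.

\begin{description}
\item{1.} {\bf The gaussian rate fails.} With bounded noise,
$$
\cE^2\sim(n/N^q)^{1/(q+1)},
$$
which exceeds \eqref{eq:gauss} by a power of $N$ throughout the range.

\item{2.} {\bf The Rademacher fixed points lose a factor of $N$ in the dimension.} By L\'evy's inequality, $\E\|\sum_iX_i\|_\infty\gtrsim(nN)^{1/q}$. If $t_0=0$ and $r\le R$, the localized class in the definition of $\beta_N^*$ contains $\pm re_1,\dots,\pm re_n$. Hence $\beta_N^*\ge R$ once $n\ge CN^{q-1}$, and \cite[Theorem 3.1]{M} gives no information. Yet ERM is consistent for $n=o(N^q)$, and by Corollary \ref{cor:cons} and Lemma \ref{lem:tails} below, no further.

\item{3.} {\bf The $L_{2,1}$ norm does not determine the effect of the noise.} One has $\|W\|_{L_{2,1}}\sim1$ for every $p>2$. However, if $n=N^a$ with $q/2\le a<q$, then any $p<q+2$ makes $\cE$ larger by a power of $N$ than it is for bounded noise. Any $p>q+2$ leaves its order unchanged.
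\end{description}

\section{Proof of Theorem \ref{thm:main}}
Throughout, $c$, $C$ and the constants implicit in $\lesssim$ and $\sim$ depend only on $\kappa$. The constants $\tau,Q,K,\gamma_0,c_0,c_1,c_2$ introduced below do not depend on $\gamma$. We choose $\gamma$ large in terms of them, and finally take $n$ and $N$ large. In case (B) we replace $\Lambda$ and $\lambda_N^*$ by $0$.

By \cite[Lemmas 4.1 and 4.2]{M}, there are $\tau,Q>0$ such that in every dimension and for every vector $a$,
\begin{equation}\label{eq:sb}
Pr\Big(\Big|\sum_ia_i\zeta_i\Big|\ge2\tau\|a\|_2\Big)\ge Q.
\end{equation}

We use three classical facts on a sum $S$ of independent symmetric variables $\xi_i$ (see \cite[Proposition 2.3, Theorem 4.4 and Proposition 6.7]{LT}).
\begin{description}
\item{$\bullet$} \emph{L\'evy's inequalities.} The probability that some $|\xi_i|$ exceeds $t$, and the probability that some partial sum exceeds $t$ in modulus, are each at most $2Pr(|S|>t)$.
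\item{$\bullet$} \emph{Contraction.} If $|a_i|\le1$, then $Pr(|\sum a_i\xi_i|>t)\le2Pr(|S|>t)$. By conditioning, when $\xi_i=\zeta_{ij}$ the $a_i$ may depend on $w$ and on the moduli of the entries of $\Gamma$.
\item{$\bullet$} \emph{The Hoffmann-J\o rgensen inequality.}
$$Pr(|S|>2t+s)\le4Pr^2(|S|>t)+Pr(\max_i|\xi_i|>s).$$
\end{description}

\begin{Lemma}\label{lem:tails}
\begin{description}
\item{1.} If $\delta=Pr(|S_N|>t)\le1/4$, then $NPr(|\zeta|>t)\le4\delta$, and so $NPr(\|X\|_\infty>t)\le4n\delta$.
\item{2.} There is a constant $K$ such that $Pr(|S_N|>Kt)\le\frac12Pr(|S_N|>t)$ for every $t\ge2\tau\sqrt N$.
\item{3.} For every integer $1\le m\le N$, $Pr(S_N>\tau\sqrt{mN})\ge(Q/2)^m$.
\end{description}
\end{Lemma}
\proof
By L\'evy's inequality, $\exp(-NPr(|\zeta|>t))\ge1-2\delta\ge e^{-4\delta}$, which is the first claim.

For the second, take $K=\max\{2+\kappa^4,3/\tau\}$, let $\delta=Pr(|S_N|>t)$ and note that $t\ge1$. If $\delta>1/16$, Chebyshev's inequality gives $Pr(|S_N|>Kt)\le1/36$. Otherwise, the Hoffmann-J\o rgensen inequality, Assumption \ref{ass:design} and the first claim give
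$$
Pr(|S_N|>Kt)\le4\delta^2+NPr(|\zeta|>\kappa^4t)\le\delta/4+\delta/4.
$$

For the third, split $S_N$ into $m$ blocks of length at least $N/2m$ and apply \eqref{eq:sb} and symmetry to each block.
\endproof

Let $u(\delta)=\min\{u\ge0:Pr(|S_N|>u)\le\delta\}$. For $0<\delta<Q$ one has
\begin{equation}\label{eq:quant}
Pr(|S_N|\ge u(\delta))\ge\delta,\qquad2\tau\sqrt N\le u(\delta)\le\sqrt{N/\delta},\qquad u(\delta/2)\le Ku(\delta).
\end{equation}

\subsection{The upper bound}
\begin{Lemma}\label{lem:over}
Let $V_1,\dots,V_N$ be iid symmetric vectors in $\R^n$ whose coordinates are bounded by $v$ and have variance at most $s^2$. Put $z=\sum_iV_i$ and assume that $Pr(|z_j|>v)\le\delta$ for every $j$. Then there is a random variable $\xi$ with $\E\xi^2\le2s^2Nn\delta$ such that
$$
|\inr{z,h}|\le2v\|h\|_1+\xi\|h\|_2\quad\mbox{for every }h\in\R^n.
$$
\end{Lemma}
\proof
Take $\xi^2=\sum_j(|z_j|-2v)_+^2$. Stop the partial sums of $z_j$ when their modulus first exceeds $v$. This occurs with probability at most $2\delta$, and at that time the modulus is at most $2v$. The rest of the sum has conditional second moment at most $Ns^2$. Hence $\E(|z_j|-2v)_+^2\le2\delta Ns^2$.
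\endproof

The next result is the small-ball argument of \cite{M}, applied after the rows with a large entry have been removed.

\begin{Theorem}\label{thm:quad}
There is $\gamma_0>0$ with the following property. If $u\ge0$ and $nPr(|S_N|>u)\le\gamma_0N$, then with probability at least $0.99$, every $h$ with $u\|h\|_1\le\gamma_0N\|h\|_2$ satisfies
$$
\sqrt N\|\Gamma h\|_2\ge\|\Gamma h\|_1\ge\tau QN\|h\|_2.
$$
\end{Theorem}
\proof
Let $H$ be the set of such $h$ with $\|h\|_2=1$. If $n\le4\gamma_0N$, put $V_i=X_i$. Otherwise $Pr(|S_N|>u)\le1/4$, and we put $V_i=X_i\IND_{\{\|X_i\|_\infty\le u\}}$. In both cases $Pr(V_i\ne X_i)\le4\gamma_0$ and
$$
\E\sup_{h\in H}\Big|\sum_i\inr{V_i,h}\Big|\le4\sqrt{\gamma_0}N.
$$
Indeed, in the first case the left side is at most $\sqrt{nN}$, and in the second one uses contraction and Lemma \ref{lem:over}.

Let $\phi(x)=\min\{|x|,2\tau\}$. By \eqref{eq:sb}, $\E\phi(\inr{V_i,h})\ge2\tau(Q-4\gamma_0)$ on $H$. Symmetrization and the contraction inequality for Lipschitz functions \cite[Theorem 4.12]{LT} give
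$$
\E\sup_{h\in H}\Big|\sum_i\big(\phi(\inr{V_i,h})-\E\phi(\inr{V_i,h})\big)\Big|\le16\sqrt{\gamma_0}N.
$$
Since $\|\Gamma h\|_1\ge\sum_i\phi(\inr{V_i,h})$, the claim follows from Markov's inequality when $\gamma_0$ is small.
\endproof

The following estimate on the gain is used for both bounds. The lower bound needs the fact that $\eps$ is arbitrary.

\begin{Theorem}\label{thm:gain}
Let $\sigma,u>0$ and $k\ge1$ satisfy $nPr(|S_N|>u)\le k$. In case (H), assume also that
\begin{equation}\label{eq:rowcond}
N\,\E\min\{\Delta(\sigma u),k\sigma^2\}\le\gamma k\sigma^2.
\end{equation}
For every $0<\eps<1$ there is $D=D(\kappa,\gamma,\eps)$ such that with probability at least $0.97$,
$$
G(h)\le\eps k\sigma^2+D\sigma\big(u\|h\|_1+\sqrt{kN}\|h\|_2\big)\quad\mbox{for every }h\in\R^n.
$$
\end{Theorem}
\proof
If $u<2\tau\sqrt N$, then $n\le k/Q$ by \eqref{eq:sb}. In that case it suffices to note that $G(h)\le2\|\Gamma^Tw\|_2\|h\|_2$ and $\E\|\Gamma^Tw\|_2^2=\sigma^2nN$.

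Assume that $u\ge2\tau\sqrt N$, and put $U=K^\ell u$ for an integer $\ell\ge2$ to be chosen. By Lemma \ref{lem:tails},
\begin{equation}\label{eq:dirty}
NPr(\|X\|_\infty>U)\le4\cdot2^{-\ell}k.
\end{equation}

\medskip\noindent\emph{Case (B).}
Bounding the $i$-th term of \eqref{eq:gain} by $W_i^2$ when $\|X_i\|_\infty>U$,
$$
G(h)\le\sum_iW_i^2\IND_{\{\|X_i\|_\infty>U\}}+2\inr{z,h},\qquad z=\sum_iW_iX_i\IND_{\{\|X_i\|_\infty\le U\}}.
$$
By \eqref{eq:dirty}, the first sum has mean at most $\eps k\sigma^2/100$ when $\ell$ is large. By contraction, $Pr(|z_j|>\kappa\sigma U)\le2k/n$. Apply Lemma \ref{lem:over} and Markov's inequality.

\medskip\noindent\emph{Case (H).}
Put $v=M\sigma U$ with $M\ge1$. We first show that $M$ and $\ell$ can be chosen so that
\begin{equation}\label{eq:smallrow}
N\,\E\min\{\Delta(v),k\sigma^2\}\le\eps k\sigma^2/100.
\end{equation}
Let $g(x)$ be the left side of \eqref{eq:rowcond} when $W$ is replaced by the constant $x\ge0$. Then $g$ is non-decreasing and $\E g(|W|)\le\gamma k\sigma^2$. Multiplying both $W$ and the threshold by $M$ multiplies $\Delta$ by $M^2$, and $v\ge M\sigma u$. Hence the event $\{|W|>M\sigma\}$ contributes to \eqref{eq:smallrow} at most
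$$
M^2\,\E\big[g(|W|/M)\IND_{\{|W|/M>\sigma\}}\big]\le\kappa M^{-1/\kappa}\,\E g(|W|)\le\kappa M^{-1/\kappa}\gamma k\sigma^2.
$$
Here we applied (H) to the level sets of the non-decreasing function $g\IND_{(\sigma,\infty)}$. On $\{|W|\le M\sigma\}$ one has $\Delta(v)\le M^2\sigma^2\IND_{\{\|X\|_\infty>U\}}$, so by \eqref{eq:dirty} this event contributes at most $4M^22^{-\ell}k\sigma^2$. Choosing $M$ and then $\ell$ proves \eqref{eq:smallrow}.

Let $\Delta_i$ be the value of $\Delta(v)$ at the $i$-th observation. With probability at least $0.99$, $\sum_i\min\{\Delta_i,k\sigma^2\}\le\eps k\sigma^2$. Since $\eps<1$, no term is truncated on that event, and $\sum_i\Delta_i\le\eps k\sigma^2$.

Let $\chi_i$ be the indicator of $\{\|X_i^v\|_2^2<N\}$. If $\chi_i=0$ then $\Delta_i=W_i^2$. Therefore, on the same event,
$$
G(h)\le\eps k\sigma^2+2\inr{z',h}+2\inr{z,h},
$$
where
$$
z'=\sum_i\chi_i\IND_{\{\Delta_i\le k\sigma^2\}}W_iX_i^v,\qquad z=\sum_i\chi_iW_i(X_i-X_i^v).
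$$
Both are sums of iid symmetric vectors. If $\chi_i=1$ then $W_i^2\|X_i^v\|_2^2=N\Delta_i$, so \eqref{eq:smallrow} gives $\E\|z'\|_2^2\le Nk\sigma^2$. The summands of $z_j$ are bounded in modulus by $\min\{v,|W_i\zeta_{ij}|\}$. By Lemma \ref{lem:over} and Markov's inequality, it remains to show that $Pr(|z_j|>C'v)\le k/n$ for some constant $C'\ge1$.

Put $x=v/(\sigma\sqrt N)\ge2\tau$ and $L=\min\{x^2,(\log N)/8\kappa\}$. We claim that
$$
L\gtrsim\max\{1,\log(n/k)\}.
$$
First, $\log(n/k)\le\kappa\log N$. Second, $\log(n/k)\lesssim x^2$. For $x^2\le\tau^2N$ this follows from $Pr(|S_N|>x\sqrt N)\le k/n$ and the third part of Lemma \ref{lem:tails} with $m=\lceil x^2/\tau^2\rceil$; for larger $x$ it follows from the first bound.

Let $p_0=2+1/(2\kappa)$. By (H), $\|W\zeta\|_{L_{p_0}}\lesssim\sigma$. Using $\cosh y\le1+y^2+|y|^{p_0}e^{|y|}$,
$$
\log\E\exp(Lz_j/v)\le\frac{L^2}{x^2}+C\Big(\frac Lx\Big)^{p_0}N^{-1/(4\kappa)}e^L\le L+C.
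$$
Thus $Pr(|z_j|>C'v)\le2\exp(C-(C'-1)L)$, which is at most $k/n$ when $C'$ is large.
\endproof

\noindent{\bf Proof of the upper bound in Theorem \ref{thm:main}.}
Admissible vectors satisfy $\|h\|_2\le\|h\|_1\le2R$, so $\cE\le2R$. Fix $r$ for which $\Psi(r),\Lambda(r)\le\gamma$ and put $u=N\theta r/R$. Then $nPr(|S_N|>u)\le\gamma N\theta^2$.

We choose $u_1$ with $nPr(|S_N|>u_1)\le\gamma_0N$ as follows. If $n\le\gamma_0N$, take $u_1=0$. If $n>\gamma N/Q$, then $u\ge2\tau\sqrt N$ by \eqref{eq:sb}, and Lemma \ref{lem:tails} allows $u_1=Cu$. In between, take $u_1=\sqrt{n/\gamma_0}\lesssim\sqrt N$.

Let $h=\hat t-t_0$ for a minimizer $\hat t$. On the event of Theorem \ref{thm:quad}, either $\|h\|_2\le2Ru_1/(\gamma_0N)$, which is a bound of the required form, or
\begin{equation}\label{eq:iso}
\|\Gamma h\|_2\ge\tau Q\sqrt N\|h\|_2.
\end{equation}
Assume the latter. If $r\ge\sigma$, then $G(h)\ge0$ gives $\|\Gamma h\|_2\le2\|w\|_2$, which is at most $20\sigma\sqrt N$ with probability $0.99$. Hence $\|h\|_2\lesssim r$.

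If $r<\sigma$, put $k=\gamma Nr^2/\sigma^2=\gamma Ru/\sigma$. Then $k\ge1$, because either $u\ge2\tau\sqrt N$ or $k\ge Qn$. Also $\sigma u=Nr^2/R$, so $\Lambda(r)\le\gamma$ implies \eqref{eq:rowcond}. On the event of Theorem \ref{thm:gain},
$$
\tfrac12\|\Gamma h\|_2^2\le G(h)+\tfrac12\|\Gamma h\|_2^2=2G(h/2)\lesssim Nr^2+Nr\|h\|_2,
$$
and \eqref{eq:iso} again gives $\|h\|_2\lesssim r$.
\endproof

\subsection{The lower bound}
Let $\cA(r,a)$ be the event that some $t\in\R^n$ satisfies
$$
\|t\|_1\le a,\qquad\|\Gamma t\|_2^2\le Nr^2,\qquad\inr{w,\Gamma t}\ge c_1Nr^2,
$$
where the constant $0<c_1\le1/4$ is fixed in the next proof. We build such a vector in two ways, one for each parameter.

\begin{Lemma}\label{lem:col}
Let $\sigma>0$, $C\le k\le N$ and $k<Qn$, and put $u=u(k/n)$. Then $\cA(\sigma\sqrt{k/N},k\sigma/u)$ has probability at least $0.9$.
\end{Lemma}
\proof
In both cases $W/\sigma$ has a bounded moment of order larger than $2$, so $\E|W|\gtrsim\sigma$. Thus, with probability at least $0.98$, $\|w\|_2\le10\sigma\sqrt N$ and $\|w\|_1\ge c\sigma N$. Condition on such a $w$. By changing the signs of rows, we may assume that its coordinates are nonnegative.

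Put $K_1=2K^5$. Call a column $Z$ \emph{good} if the sum of its entries lies in $[u,K_1u]$ and $\|Z\|_2\le K_1u$. The Paley--Zygmund inequality for random signs shows that, given the moduli of the entries, their sum has modulus at least $\|Z\|_2/2$ with probability at least $3/16$. By \eqref{eq:quant} and Lemma \ref{lem:tails},
$$
Pr(Z\mbox{ is good})\ge\frac k{2n}-\Big(1+\frac{16}3\Big)Pr(|S_N|>K^5u)\ge\frac k{4n}.
$$
With probability at least $0.99$ there are therefore $m=\lfloor k/8\rfloor$ good columns. Condition on the set of good indices, and let $J$ consist of the first $m$ of them. The columns $(Z_j)_{j\in J}$ are then independent copies of a vector $V$ whose law is invariant under permutations of the coordinates.

Hence $\E V=\bar v\,(1,\dots,1)$ with $u/N\le\bar v\le K_1u/N$, and since $m\le N$,
$$
\E\Big\|\sum_{j\in J}Z_j\Big\|_2^2\le m^2N\bar v^2+mK_1^2u^2\le2mK_1^2u^2,\qquad
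\E\sum_{j\in J}\inr{w,Z_j}\ge cm\sigma u.
$$
The matrix $\E VV^T$ has an eigenvalue at most $K_1^2u^2/N$ in the direction $(1,\dots,1)$. It is scalar on the orthogonal complement, and its trace is at most $K_1^2u^2$. Its norm is therefore at most $K_1^2u^2/(N-1)$, so $\sum_{j\in J}\inr{w,Z_j}$ has variance at most $Cm\sigma^2u^2$.

Since $m$ is large, with probability at least $0.98$,
$$
\sum_{j\in J}\inr{w,Z_j}\gtrsim k\sigma u\qquad\mbox{and}\qquad\Big\|\sum_{j\in J}Z_j\Big\|_2^2\lesssim ku^2.
$$
Take $t=(c'\sigma/u)\sum_{j\in J}e_j$ for a small constant $c'$.
\endproof

\begin{Lemma}\label{lem:row}
If $\Lambda(r)>\gamma$ and $Nr^2\ge\sigma^2$, then $\cA(r,R)$ has probability at least $0.9$.
\end{Lemma}
\proof
Put $v=Nr^2/R$, let $d_i$ be the value of $\min\{\Delta(v),Nr^2\}$ at the $i$-th observation, and set $\mu=\E\sum_id_i>\gamma Nr^2$. Define
$$
t^{(i)}=\frac{d_i}{W_i}\cdot\frac{X_i^v}{\|X_i^v\|_2^2},\qquad T=\sum_{i=1}^Nt^{(i)},
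$$
where $t^{(i)}=0$ if $d_i=0$. The nonzero coordinates of $X_i^v$ exceed $v/|W_i|$ in modulus. Together with the definition of $\Delta$, this gives
$$
W_i\inr{X_i,t^{(i)}}=d_i,\qquad\inr{X_i,t^{(i)}}^2\le d_i,\qquad\|t^{(i)}\|_2^2\le\frac{d_i}N,\qquad\|t^{(i)}\|_1\le\frac{d_i}v.
$$

The vector $t^{(i)}$ is an odd function of $X_i$. Thus, for each $l$, the variables $(\inr{X_l,t^{(i)}})_{i=1}^N$ are orthogonal, and $\E\|\Gamma T\|_2^2\le2\mu$. Next,
$$
\inr{w,\Gamma T}=\sum_id_i+\sum_{l\ne i}W_l\inr{X_l,t^{(i)}}.
$$
The first sum has variance at most $Nr^2\mu\le\mu^2/\gamma$. In the second, terms with different pairs $\{l,i\}$ are orthogonal, so its second moment is at most $2\sigma^2\mu\le2\mu^2/\gamma$.

Since $\gamma$ is large, with probability at least $0.9$ one has $\|T\|_1\le2\mu/v$, $\inr{w,\Gamma T}\ge\mu/2$ and $\|\Gamma T\|_2^2\le100\mu$. Take $t=(Nr^2/2\mu)T$.
\endproof

To turn a large gain into a large error, we compare it with the gain available near $t_0$, as in \cite{BM,Ch}.

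\begin{Lemma}\label{lem:far}
Let $a\le R$, $a^2\le nr^2$ and $Nr^2\ge400\sigma^2/c_1^2$, and suppose that $Pr(\cA(r,a))\ge0.9$. Put $\eps=c_1^2/1000$ and assume that with probability at least $0.97$,
\begin{equation}\label{eq:near}
G(h)\le Nr^2\big(\eps+D\|h\|_1/a+D\|h\|_2/r\big)\quad\mbox{for every }h.
\end{equation}
Then $\cE\ge(\eps/5D)\min\{r,a\}$.
\end{Lemma}
\proof
Let $s=\lceil a^2/r^2\rceil$, $t_0=(R/s)\sum_{j\le s}e_j$ and $x=(a/R)t_0$. Then $\|x\|_2\le r$, so with probability at least $0.98$,
$$
\|\Gamma x\|_2\le10\sqrt Nr,\qquad|\inr{w,\Gamma x}|\le10\sigma\sqrt Nr\le c_1Nr^2/2.
$$
We work on the intersection of the three events. Let $t$ be given by $\cA(r,a)$ and put $\eta=c_1/242$. The vector $\eta(t-x)$ is admissible, because $\|t_0-\eta x\|_1=R-\eta a$. Its gain is at least $(c_1\eta-121\eta^2)Nr^2\ge2\eps Nr^2$.

On the other hand, $t_0$ is $s$-sparse and $\|t_0\|_1=R$. Hence every admissible $h$ satisfies
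$$
\|h\|_1\le2\sum_{j\le s}|h_j|\le2(1+a/r)\|h\|_2.
$$
For a maximizer of $G$, \eqref{eq:near} now gives $2\eps\le\eps+5D\|h\|_2/\min\{r,a\}$.
\endproof

In the low-noise regime we need exact interpolation. Put $L=\log(n/N)$, and call $y\in\R^N$ \emph{flat} if $\|y\|_2\le\sqrt N$ and $\|y\|_\infty\le\max\{1,\sqrt{N/L}\}$.

\begin{Theorem}\label{thm:interp}
Let $n\ge CN$. Fix a flat vector $y$ and a set $I$ of at least $n/2$ columns. With probability at least $0.98$, there is $t$ supported on $I$ for which
$$
\Gamma t=y\qquad\mbox{and}\qquad\|t\|_1\le CN/u(N/n).
$$
\end{Theorem}
This is proved in Section \ref{sec:interp}.

\medskip
\noindent{\bf Proof of the lower bound in Theorem \ref{thm:main}.}
When $n\ge\gamma N$, put $\beta=Ru(N/n)/N$. If $\sigma\le\beta$, then $\Psi(\beta)\le1$ and, by \eqref{eq:Ltriv}, $\Lambda(\beta)\le1$. Thus
\begin{equation}\label{eq:beta}
\sigma\le\beta\quad\Longrightarrow\quad\max\{\rho_N^*,\lambda_N^*\}\le\beta.
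\end{equation}

\medskip\noindent\emph{Low noise: $n\ge\gamma N$ and $\sigma\le c_0\beta$, for a small constant $c_0\le1$.}
With probability at least $0.98$, $w$ is $C\sigma$ times a flat vector. This is clear in case (B). In case (H) it holds because $L\le\kappa\log N$ and $\|w\|_\infty\lesssim\sigma N^{1/(2+1/\kappa)}$ with probability $0.99$.

By Chebyshev's inequality, a column satisfies $\|Z_j\|_\infty\le4\max\{1,\sqrt{N/L}\}$ with probability at least $e^{-L/8}$. Conditioning on this event does not increase $\E\|Z_j\|_2^2$, so $Z_j/4$ is flat with probability at least $e^{-L/8}/2$. Since $n=Ne^L$, with probability at least $0.99$ this happens for some $j\le n/2$.

Let $t_0=0$ and $a=\min\{R/2,c_0\beta\}$. Condition on $w$ and on the first $\lfloor n/2\rfloor$ columns. Theorem \ref{thm:interp} gives $t$, supported on the other columns, with $\Gamma t=w-aZ_j$ and
$$
\|t\|_1\le C(\sigma+a)R/\beta\le2Cc_0R\le R/2.
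$$
Then $ae_j+t$ belongs to $RB_1^n$ and fits the data exactly. Hence $\cE\ge a$, and $a\gtrsim r^*$ by \eqref{eq:beta}.

\medskip\noindent\emph{The remaining cases.}
If $\sigma=0$, then $n<\gamma N$ and $r^*=0$. Assume that $\sigma>0$. Put $k_0=\min\{N,n/\gamma\}$, and let $k$ be the largest of the numbers $2^{-j}k_0$, $j\ge0$, for which $k\sigma\le Ru(k/n)$. By \eqref{eq:quant} and since $\sigma\le R$, we have $k\ge\min\{k_0,\tau\sqrt N\}$, so $k$ is as large as we wish. Set
$$
u=u(k/n),\qquad r_1=\sigma\sqrt{k/N},\qquad a_1=k\sigma/u\le R,
$$
and note that $a_1^2/r_1^2=kN/u^2\le n/(4\tau^2\gamma)$. There are three possibilities.
\begin{description}
\item{(a)} $k<k_0$. Then $2k\sigma>Ru(2k/n)\ge Ru/K$. Hence $\Psi(\sqrt2r_1)\le1$ and $a_1\ge R/2K$.
\item{(b)} $k=n/\gamma$. Then $\Psi(r_1)\le\gamma$, and $\Lambda(r_1)\le\gamma$ by \eqref{eq:Ltriv}. Also $u\le\sqrt{\gamma N}$, so $a_1\ge r_1\sqrt{k/\gamma}\ge r_1$.
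\item{(c)} $k=N<n/\gamma$. Then $c_0\beta<\sigma\le\beta$ and $r_1=\sigma$. Hence $\rho_N^*\le r_1/c_0$ by \eqref{eq:beta}, and $a_1=R\sigma/\beta\ge c_0R$.
\end{description}
In all three, $\rho_N^*\lesssim r_1$ and $\min\{r_1,a_1\}\gtrsim\min\{r_1,R\}$.

Suppose that $\Lambda(r_1)\le\gamma$, as is always true in case (B). Then $\lambda_N^*\le r_1$. Since $\sigma u=Nr_1^2/a_1\ge Nr_1^2/R$, condition \eqref{eq:rowcond} holds in case (H). Theorem \ref{thm:gain} therefore yields \eqref{eq:near} for the pair $(r_1,a_1)$. By Lemmas \ref{lem:col} and \ref{lem:far}, $\cE\gtrsim\min\{r_1,a_1\}\gtrsim r^*$.

Suppose finally that $\Lambda(r_1)>\gamma$. This rules out (b), so $a_1\ge c_2R$ for $c_2=\min\{c_0,1/2K\}$. By \eqref{eq:Ltriv} there is $r\ge r_1$ with $\Lambda(r)>\gamma\ge\Lambda(2r)$, and then $r^*\lesssim\min\{r,R\}$. Put
$$
k'=\frac{4Nr^2}{\sigma^2}\ge k,\qquad u'=\frac{4Nr^2}{c_2\sigma R}\ge u.
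$$
Then $nPr(|S_N|>u')\le k'$, and $\Lambda(2r)\le\gamma$ gives \eqref{eq:rowcond} for $(k',u')$. Theorem \ref{thm:gain} yields \eqref{eq:near} for the pair $(r,R)$. Moreover, $R^2/r^2\le n/(4\tau^2c_2^2\gamma)\le n$. By Lemmas \ref{lem:row} and \ref{lem:far}, $\cE\gtrsim\min\{r,R\}\gtrsim r^*$.
\endproof

\section{Additional proofs}
\subsection{Proof of Theorem \ref{thm:interp}}\label{sec:interp}
Theorem \ref{thm:interp} is related to the $\ell_1$-quotient property of random matrices \cite{LPRT,GKKMR}. Those inclusions hold for all $y$ at once, and are governed by tail probabilities $(N/n)^\alpha$ with $\alpha<1$. We need only one $y$, but at the exact level $N/n$. For polynomial tails the difference is a power of $n/N$.

Write $u=u(N/n)$. By changing the signs of rows, assume that $y_i\ge0$. Split $I$ into sets $I'$ and $I''$ of at least $n/5$ columns each.

Apply Theorem \ref{thm:quad}, with threshold $0$, to the matrix whose rows are $(Z_j)_{j\in I''}$. With probability at least $0.99$, $\max_{j\in I''}|\inr{Z_j,x}|\ge\tau Q\|x\|_2$ for every $x\in\R^N$. By duality, every $y'\in\R^N$ then equals $\Gamma t''$ for some $t''$ supported on $I''$ with $\|t''\|_1\le\|y'\|_2/(\tau Q)$. By Markov's inequality, it is enough to find a random vector $t$, supported on $I'$, for which
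\begin{equation}\label{eq:approx}
\E\|t\|_1+\E\|\Gamma t-y\|_2\lesssim N/u.
\end{equation}
We distinguish between three ways in which $S_N$ can reach the level $u$.

\subsubsection*{One large entry}
Put $u_1=u/300\ge1$ and assume that $nPr(|\zeta|>u_1)\ge1/2$. Let $M_i=\max_{j\in I'}|\zeta_{ij}|$, and let $j(i)$ be the first index at which the maximum is attained. By Assumption \ref{ass:design},
$$
Pr(M_i\le\kappa^{-\ell}u_1)\le\exp(-2^\ell/10)
$$
for every integer $\ell\ge0$ with $\kappa^{-\ell}u_1\ge1$. Hence $Pr(M_i\le x)\lesssim(x/u_1)^3$ for $1\le x\le u_1$, and by integration $\E\max\{M_i,1\}^{-2}\lesssim u^{-2}$. Set
$$
t=\sum_{i:\,M_i\ge1}\frac{y_i}{\zeta_{i,j(i)}}\,e_{j(i)}.
$$
Then $\E\|t\|_1\lesssim\|y\|_1/u\le N/u$, and
$$
(\Gamma t-y)_l=-y_l\IND_{\{M_l<1\}}+\sum_{i\ne l}\IND_{\{M_i\ge1\}}\,y_i\,\frac{\zeta_{l,j(i)}}{\zeta_{i,j(i)}}.
$$
Changing the sign of row $i\ne l$ changes the sign of the $i$-th term only, so the terms are orthogonal. Given row $i$, the variable $\zeta_{l,j(i)}$ has variance $1$. Thus $\E(\Gamma t-y)_l^2\lesssim\|y\|_2^2/u^2\le N/u^2$, and summing over $l$ proves \eqref{eq:approx}.

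\medskip
In the other two cases we use Maurey's empirical method. Let $Z$ be a column. Suppose that $B\lesssim N/u$ and that $\psi\ge0$ satisfies
\begin{equation}\label{eq:tilt}
\E\psi(Z)=1,\qquad\E\psi(Z)Z=y/B,\qquad\E\psi^2(Z)\|Z\|_2^2\le n.
\end{equation}
Setting $t_j=B\psi(Z_j)/|I'|$ for $j\in I'$ gives $\E\|t\|_1=B$ and $\E\|\Gamma t-y\|_2^2\le5B^2$. So \eqref{eq:tilt} implies \eqref{eq:approx}.

\subsubsection*{Gaussian behaviour}
Assume that $L\le2N$ and $u\le5\sqrt{NL}$. Put $B=2\kappa\sqrt{N/L}\le10\kappa N/u$ and $a_i=y_i/(B\,\E|\zeta|)$. Since $y$ is flat, $0\le a_i\le1$ and $\sum_ia_i^2\le L/4$. The function $\psi(z)=\prod_i(1+a_i\,{\rm sign}\,z_i)$ satisfies the two identities in \eqref{eq:tilt}, and
$$
\E\psi^2(Z)\|Z\|_2^2\le N\prod_i(1+a_i^2)\le Ne^{L/4}\le n.
$$

\subsubsection*{Several large entries}
Assume that neither of the previous cases holds. We begin by locating the size of the relevant entries. Let $\zeta'=\zeta\IND_{\{|\zeta|\le u_1\}}$ and let $S'$ be the sum of $N$ independent copies of $\zeta'$. We have $Pr(|S_N|\ge u)\ge e^{-L}$ and $NPr(|\zeta|>u_1)<e^{-L}/2$, so $Pr(S'\ge u)\ge e^{-L}/4\ge e^{-2L}$. With $\nu=3L/u$, Markov's inequality for $e^{\nu S'}$ gives
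$$
\E\cosh(\nu\zeta')\ge e^{L/N}.
$$

Let $d_0=\max\{1,L/2N\}$. The event $\{\nu|\zeta'|<d_0\}$ contributes at most $e^{L/2N}$ to this expectation. That is obvious if $L>2N$. If $L\le2N$, then $u>5\sqrt{NL}$, and the contribution is at most $1+\nu^2\le1+L/2N$. Therefore
$$
\sum_{d\in\{d_0,d_0+1,\dots\}}e^{d+1}Pr(\nu|\zeta'|\ge d)\ge e^{L/N}-e^{L/2N}\ge\frac L{2N}.
$$
As $\sum_de^{1-d}<2$, there is $d\ge d_0$ with $Pr(\nu|\zeta'|\ge d)\ge(L/4N)e^{-2d}$. In particular, $d\le\nu u_1=L/100$. Put
$$
\pi=Pr(|\zeta|\ge d/\nu)\ge\frac L{4N}e^{-2d},\qquad J=\Big\lceil\frac L{100d}\Big\rceil\le\frac L{50d},
$$
and note that
\begin{equation}\label{eq:Jpi}
1+\frac{2J}{N\pi}\le1+0.16\,e^{2d}\le e^{2d}.
\end{equation}

Let $B=600N/u$ and $a_i=y_i/\big(B\,\E[\zeta\,|\,\zeta\ge d/\nu]\big)$. Then
$$
a_i\le\frac{y_iL}{200Nd}\le\frac{y_iJ}{2N}.
$$
Because $y$ is flat and $d\ge d_0$, it follows that $a_i\le1/2$, $\sum_ia_i\le J/2$ and $\sum_ia_i^2\le J^2/4N$. Partition the rows into $J$ blocks, possibly empty, in each of which the $a_i$ sum to at most $1$. This can be done by closing a block as soon as its sum reaches $1/2$.

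From each block, independently, select at most one row, choosing $i$ with probability $a_i$. Let $F$ be the set of selected rows, and put
$$
\psi_F(z)=\prod_{i\in F}\frac2\pi\IND_{\{z_i\ge d/\nu\}},\qquad\psi=\E_F\psi_F.
$$
The two identities in \eqref{eq:tilt} hold by the choice of $a_i$. If $F'$ is an independent copy of $F$, then $\psi_F\psi_{F'}=(2/\pi)^{|F\cap F'|}\psi_{F\cup F'}$. Since $\E[\zeta^2\,|\,\zeta\ge d/\nu]\le1/\pi$, \eqref{eq:Jpi} gives
$$
\E_Z\,\psi_{F\cup F'}(Z)\|Z\|_2^2\le N+2J/\pi\le Ne^{2d}.
$$
By independence of the blocks, the arithmetic-geometric mean inequality and \eqref{eq:Jpi},
$$
\E(2/\pi)^{|F\cap F'|}\le\prod_{\rm blocks}\Big(1+\frac2\pi\sum_{i\in{\rm block}}a_i^2\Big)\le\Big(1+\frac J{2N\pi}\Big)^J\le e^{2dJ}.
$$
Thus $\E\psi^2(Z)\|Z\|_2^2\le Ne^{4dJ}\le Ne^L=n$, which completes the proof.
\endproof

\subsection{Proof of Corollary \ref{cor:poly}}\label{sec:poly}
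Assumptions \ref{ass:design} and \ref{ass:noise} hold for a suitable $\kappa$, and $n/N$ is large. Hence $\cE\sim r^*$.

The Fuk--Nagaev inequality \cite{Nag} gives $Pr(|S_N|>x)\lesssim Nx^{-q}+\exp(-cx^2/N)$. Together with the first and third parts of Lemma \ref{lem:tails}, it shows that for $N^{-1}\le\theta\le1$,
$$
u(\gamma N\theta^2/n)\sim\sqrt{N\log N}+(n/\theta^2)^{1/q}.
$$
The condition $\Psi(r)\le\gamma$ says that the left side is at most $N\theta r/R$. Up to constants, it therefore means that $\theta r\gtrsim R\sqrt{(\log N)/N}$ and $\theta^{1+2/q}r\gtrsim b$. Consequently,
\begin{equation}\label{eq:rho}
(\rho_N^*)^2\sim\frac{R^2\log N}N+R\sigma\sqrt{\frac{\log N}N}+b^2+\sigma^2(b/\sigma)^{q/(q+1)}.
\end{equation}
Each term here and in the corollary is at most $R^2$, so the minimum with $R$ plays no role. This settles the case of bounded noise. It also settles the case $b\ge\sigma$, because then $\lambda_N^*\le\sigma\le b$ and the last term is at most $b^2$ for either exponent.

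Assume that $b<\sigma$ and $p<\infty$. By \eqref{eq:rho}, $\rho_N^*\gtrsim\sqrt{b\sigma}$, so it suffices to estimate $\Lambda(r)$ for $\sqrt{b\sigma}\le r\le\sigma$. Put $v=Nr^2/R$ and $A=v/n^{1/q}=r^2/b$. Since $n^{1/q}\ge\sqrt N$, we have $\sigma\le A\le\sqrt Nr$.

The variable $\Delta(v)$ is at most $W^2$, vanishes unless $\|X\|_\infty>v/|W|$, and equals $W^2$ if $\|X\|_\infty>\max\{v/|W|,n^{1/q}\}$. Hence
$$
r^2\Lambda(r)\sim\E\Big[\min\{W^2,Nr^2\}\min\{1,(|W|/A)^q\}\Big]\sim\sigma^2(\sigma/A)^m.
$$
In the last step, the upper estimate follows by integrating the tail of $W$. The lower one comes from the event $\{|W|>A\}$ if $p<q+2$, and from $\{|W|>\sigma\}$ if $p>q+2$. Thus $\Lambda(r)\sim(\sigma^2/r^2)(b\sigma/r^2)^m$, and $\max\{(\lambda_N^*)^2,b\sigma\}\sim\sigma^2(b/\sigma)^{m/(m+1)}$.
\endproof

\section{Concluding remarks}
The new terms in Corollary \ref{cor:poly} are a feature of ERM, and are not minimax lower bounds. Let $R=\sigma=1$. The variable $Y{\rm sign}(\zeta_j)/\E|\zeta|$ has mean $(t_0)_j$ and bounded variance. Median-of-means estimates of the coordinates therefore have $\ell_\infty$ error at most $C\sqrt{(\log n)/N}$ with probability $0.99$. The closest point $\tilde t\in B_1^n$ in that norm satisfies
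$$
\|\tilde t-t_0\|_2^2\le\|\tilde t-t_0\|_1\|\tilde t-t_0\|_\infty\lesssim\sqrt{(\log n)/N}.
$$

This bears on the discussion of optimality in \cite{M}. Theorem 3.2 there, quoted from \cite{LM13}, asserts that for every procedure there is a $t_0$ at which, with probability at least $1/2$, the error is at least a quarter of the diameter of the version space $\{t\in B_1^n:\Gamma t=\Gamma t_0\}$. That statement does not hold in this generality.

To see this, take $\zeta$ as in Corollary \ref{cor:poly} and $n=\lceil AN^q\rceil$ for a large constant $A$, so that $u(N/n)\gtrsim A^{1/q}N$. Given any $t_0\in B_1^n$, let $I$ index its $\lceil n/2\rceil$ smallest coordinates in modulus, and let $t_1$ be its restriction to $I$. Then $\|t_1\|_1\le2/3$. Fix $j\notin I$ and $x\in\{0,e_j/6\}$. The vector $y=\Gamma(t_0-t_1-x)$ is independent of the columns in $I$. By \cite[Lemma 4.2]{M}, its iid coordinates have a bounded moment of order larger than $2$, so $y/C$ is flat with probability $0.99$. Theorem \ref{thm:interp} gives $t$ supported on $I$ with $\Gamma t=y$ and $\|t\|_1\le1/6$, and then $t_1+x+t$ lies in the version space. Thus, for every $t_0$, the diameter is at least $1/6$ with probability at least $0.9$, while the error of $\tilde t$ tends to zero.

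Theorem \ref{thm:main} leaves some parts of Problem \ref{prob} open. It is stated at a fixed confidence level and for symmetric $\zeta$. It does not cover distributions with long gaps in their tails, or unbounded noise in super-polynomial dimension.

\end{document}
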